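# ReLU Networks Die on Parities: A Lower Bound for Plain SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online SGD with batch size one and the logistic loss, on a ReLU network with one hidden layer and no output bias. Both layers are trained in exact arithmetic, and no noise is added to the gradients. We prove that when the labels on $\{\pm1\}^d$ are a parity of high degree, the network dies before it learns. After $t$ steps with learning rate $h$, every neuron fires on a fraction of order $1/((1+h^2t)\log(2+h^2t))$ of the inputs. Meanwhile, every linear readout of the hidden layer stays nearly uncorrelated with the label. This holds for superpolynomially many steps when the degree tends to infinity, and for $\exp(d^{\Omega(1)})$ steps for the full parity, for a random function, and for pure label noise.

We assume that $h$ is at most an inverse polynomial in $d$ and the width $m$, and at least the inverse of the time horizon. We also assume that the output weights start at or near zero, and that the hidden weights are Gaussian with typical norm at least $d^{3/10}m^{1/8}$. This includes unit-variance hidden weights for all widths up to $d^{8/5}$.

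## 1 Introduction

Parities are the standard example of functions that small neural networks can express but that training does not find. This failure has been hard to prove. The known lower bounds for parities add noise to the gradients or limit the precision. Some restriction is necessary, since exact SGD on a suitably designed network does learn parities [AS20].

*What stops ordinary SGD on an ordinary network?*

Cornacchia, Hązła, Nachum and Yehudayoff [CHNY21] proposed an answer. They trained ReLU networks on uniformly random labels and observed that the biases drift downward until the neurons stop firing. They suggested that a large parity looks like random labels to the network, so that its neurons die before it can be trained. Their measure of activity is the following.

**Definition 1.** Let $N(x)=\sum_{i=1}^m a_i\,\mathrm{ReLU}(w_i\cdot x+b_i)$. Neuron $i$ *fires* on $x$ if $w_i\cdot x+b_i>0$. The *typical number of active neurons* is the expected number of neurons that fire on a random input.

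There are two obstacles to proving this suggestion. First, death is a second-order effect of the sampling noise. It becomes visible only after $h^{-2}$ steps, and it has to be followed for superpolynomial time. Second, a parity looks random only to weights without arithmetic structure. Rounding a weight vector to a fine lattice can create a polynomially large correlation with a parity. So correlated weights lie close to every trajectory, and there is no injected noise to wash them out.

### Our Contribution

We prove the suggestion of [CHNY21] for a fixed, polynomially small learning rate, output weights that start near zero, and a sufficiently large Gaussian initialization of the hidden layer.

Theorem 1 covers all labels with negligible Fourier weight on low degrees. It gives the rate of ReLU death up to constant factors, and shows that the hidden layer stays nearly uncorrelated with the labels throughout the time horizon. For pure label noise, it proves a Boolean analogue of the death by negative biases seen in the experiments of [CHNY21].

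Corollary 1 treats parities. To our knowledge, it is the first unconditional superpolynomial lower bound for learning a fixed Boolean parity by unmodified SGD with batch size one on a wide network.

The proof does not show that SGD avoids arithmetically structured weights. It shows that such weights are too weak to stop the drift of the bias. As a result, almost every input passes through the kink of a neuron only once, and the total effect of the structure is small.

## 2 Related work

**Lower bounds with added noise.** Parities are hard for statistical queries [K98], and gradients carry little information about them [SSS17]. Abbe and Sandon [AS20] prove lower bounds by comparing noisy training with the "junk flow", which is training on random labels. Fixed parities are treated in [AB22, SS25, ACHK25], again with Gaussian noise added at every step. Our estimate of the correlation of a random neuron with the labels uses symmetry and Fourier ideas from this line of work. Memory lower bounds [R16] apply when the network stores fewer than about $d^2$ bits. The initialization matters: with Rademacher weights, the full parity can be learned [ACHK25].

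**Lower bounds for plain SGD.** The closest result is by Barzilai and Shamir [BS26], who study multi-index targets. Their general theorem requires $m\lesssim\sqrt d$ and is conditioned on a bound for a gradient condition number. For wide networks they use Gaussian inputs and the correlation loss, under which the neurons do not interact. We treat Boolean inputs and interacting neurons, with no assumption on the trajectory. On the other hand, they allow larger learning rates and weights of variance $1/d$.

**Drift caused by noise.** Label noise makes SGD drift toward flatter minima [BGVV20, DML21, LWA22], and the drift below is of this kind. Zhang et al. [Z+26] show that oscillations of the output layer shrink the first layer of a linear network. The general theorems in this area assume smoothness, which fails here, and do not give estimates on our time horizon. We use the classical corrector method [K84], together with small-ball arguments in the style of Littlewood–Offord theory [RV08].

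## 3 Preliminaries

The input $x$ is uniform on $\{\pm1\}^d$, and $\tilde x=(x,1)$. The label is $y\in\{\pm1\}$. We write $f(x)=\mathbb E[y\mid x]$, with Fourier coefficients $\hat f(S)$.

The network is as in Definition 1. The hidden weights $u_i=(w_i,b_i)$ are initialized independently from $\mathcal N(0,\frac{R^2}{d}I_{d+1})$, so $R=\sqrt d$ is unit variance. Each step draws a fresh sample and moves all weights by $-h\nabla\log(1+e^{-yN(x)})$, with $\mathrm{ReLU}'(0)=0$.

**Definition 2.** The labels are *$K$-noise-like* if
$$\sum_S \hat f(S)^2\binom{d}{\min(|S|,\lfloor d/2\rfloor)}^{-1}\le e^{-K}.$$

Pure label noise is $K$-noise-like for every $K$. A parity of degree $k$, with any amount of label noise, is $K$-noise-like for $K=\log\binom{d}{\min(k,\lfloor d/2\rfloor)}$. For a uniformly random Boolean function the sum has expectation at most $(d+1)2^{-d}$, so such a function is $(d/2)$-noise-like with high probability.

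We write $c,C$ for positive absolute constants and $\asymp$ for equality up to such constants. The norm $|\cdot|$ is Euclidean.

## 4 Noise-Like Labels Kill the Network

Put
$$L_t=\log(2+h^2t),\qquad q_t=\frac1{(1+h^2t)L_t}.$$

**Theorem 1.** There are absolute constants $c_0,C_0>0$ for which the following holds. Let $d\ge C_0$, let the labels be $K$-noise-like with $K\le d^{c_0}$, and put $T=e^{K/100}$. Assume
$$R\ge d^{3/10}m^{1/8},\qquad \frac1T\le h\le\frac1{R^2(md)^{C_0}},\qquad |a(0)|\le\sqrt h .$$
Then, with probability at least $1-1/T$, at all times $t\le T$:

1. Every neuron fires with probability $\asymp q_t$. So the typical number of active neurons is $\asymp mq_t$.
2. Every neuron has $|w_i|\asymp R/\sqrt{L_t}$. If $t\ge h^{-2}$, then also $-b_i\asymp R$.
3. Every linear combination $F$ of the hidden neurons satisfies
$$|\mathbb E[yF(x)]|\le hR^2\,(\mathbb E F(x)^2)^{1/2}.$$
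Moreover, the population loss of $N$ is at least $\log2-hR^2$.

**Corollary 1.** Let the target be any parity of degree $k=k(d)\to\infty$. Take width $m\le d^{8/5}$, unit-variance hidden weights, zero output weights, and $h=d^{-A}$ for any sufficiently large constant $A$. With probability $1-o(1)$, the loss is at least $\log 2-o(1)$ during the first
$$\min\Big\{\tbinom{d}{\min(k,\lfloor d/2\rfloor)},\ e^{d^{c_0}}\Big\}^{1/100}=d^{\omega(1)}$$
steps. At each of these steps, the classification error is within $O(mq_t)$ of $1/2$. The same holds at every polynomial width with $R=d^{3/10}m^{1/8}$.

*Proof.* Apply Theorem 1. Outside an event of probability $O(mq_t)$ no neuron fires, so the prediction is a fixed label. ∎

The bound on the classification error is informative once $t\gg m/h^2$. The bounds on the loss and on the correlation hold from the first step. Note that $O(k)$ neurons suffice to express the parity exactly.

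## 5 How the Neurons Die

From now on we divide the hidden weights by $R$ and multiply the output weights by $R$. This does not change $N$. Set
$$\eta=hR^2,\qquad \epsilon=R^{-4},\qquad \beta=\eta^2\epsilon/8=h^2/8 .$$
Let $J_u(x)=\mathbf 1\{u\cdot\tilde x>0\}$ and $\varphi_i(x)=\mathrm{ReLU}(u_i\cdot\tilde x)$. One step of SGD is
$$\Delta a=\eta\,g\,\varphi(x),\qquad \Delta u_i=\eta\epsilon\,g\,a_iJ_{u_i}(x)\tilde x,\qquad g=\tfrac y2-\tfrac12\tanh\tfrac{N(x)}2. \tag{1}$$
The relevant averages over $x$ are
$$\pi(u)=\mathbb E J_u,\qquad V(u)=\mathbb E[\mathrm{ReLU}(u\cdot\tilde x)\tilde x],\qquad G(u)=\mathbb E[fJ_u\tilde x],\qquad H=\mathbb E[\varphi\varphi^\top].$$

Here is an informal picture. For random labels and frozen hidden weights, $a$ fluctuates around zero with covariance close to $\frac\eta2I$. Substituting this in (1) gives each neuron a mean displacement of $-\beta V(u_i)$ per step. The last coordinate of $V$ is positive, so the bias decreases.

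This motivates the *reference trajectory*
$$\bar u_i(t+1)=\Psi(\bar u_i(t)),\qquad \Psi(u)=u-\beta V(u),\qquad \bar u_i(0)=u_i(0).$$
The function $V$ is continuous and piecewise linear, with Jacobian $\mathbb E[J_u\tilde x\tilde x^\top]$ between $0$ and $I$. Hence $\Psi$ is injective and nonexpansive, and $|\Psi(u)|\le|u|$.

We write $\tilde O(\cdot)$ to hide factors $K^C$, and $O^*(\cdot)$ to hide factors $(md)^C$. These exponents do not depend on $c_0$ and $C_0$, which are chosen last. Thus $\tilde O(1)$ is smaller than any fixed power of $d$, and $O^*(1)$ is smaller than any fixed power of $1/\eta$. The hypotheses give $(md)^{C_0}\le1/\eta\le T$ and $q_t\ge T^{-2}$.

The first lemma solves the reference dynamics. Let $\mathcal I$ be the set of $u=(w,b)$ with $\frac12\le|w|\le2$ and $\|u\|_\infty\le d^{-0.45}$.

**Lemma 1.** Let $\bar u(0)\in\mathcal I$ and $t\le T$. Write $\bar u(t)=(w,b)$, $r=|w|$ and $\tau=-b/r$.

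(a) We have $2+\tau\asymp1/r\asymp\sqrt{L_t}$, $\ \pi(\bar u(t))\asymp q_t$, and $-1\le\tau\le\sqrt K$. If $h^2t\ge1$, then $\tau\ge c$.

(b) We have $\|w\|_\infty\le d^{-0.45}$ and $\beta\sum_{s<t}\pi(\bar u(s))=\log(2+\tau)+O(1)$. The direction $w/r$ is within $o(1)$ of its initial value.

(c) Outside a set of inputs of probability $2e^{-K^2/2}$, the inequality $|\bar u(t)\cdot\tilde x|\le1/d$ implies $V(\bar u(t))\cdot\tilde x\ge cq_t$.

The second lemma collects the consequences of the reference weights having no arithmetic structure. Let $\bar H_t$ be the matrix $H$ at the reference weights.

**Lemma 2.** With probability at least $1-1/(2T)$, all $u_i(0)$ lie in $\mathcal I$, and for all $i$ and $t\le T$:

(a) $\Pr_x(|\bar u_i(t)\cdot\tilde x|\le s)=\tilde O(sq_t)$ for $e^{-K}\le s\le K^{-2}$;

(b) $|G(\bar u_i(t))|\le T^{-10}$;

(c) $\bar H_t\succeq K^{-C}q_tI$.

The last lemma is the main step. Put
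$$\delta=\sqrt\eta\,d^{-1/20}m^{-1/4}.$$

**Lemma 3.** Fix an initialization as in Lemma 2. With probability at least $1-1/(2T)$ over the samples, for all $t\le T$,
$$\max_i|u_i(t)-\bar u_i(t)|\le\delta,\qquad |a(t)|\le K^2\sqrt{m\eta}.$$

*Remark.* At distance $\delta$ from the reference, we only know that $|G|=\tilde O(\delta q_t)$. Summing the resulting force in absolute value gives an error of order $\delta/\sqrt\eta$, which is much larger than $\delta$. This crude bound does show that the force is weaker than the drift, so inputs cannot linger at a kink. In turn, $G(u_i(t))$ varies slowly on average, and the oscillations of $a_i$ cancel its effect.

The lemmas are proved in Appendices A–C, and Theorem 1 in Appendix D.

## 6 Conclusion

In the setting of Theorem 1, clean labels that are too hard act on the network like label noise. The noise does more than hide the signal: it pushes every neuron toward silence.

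Several cases remain open. We have not treated an output bias, output weights of ordinary size, or learning rates near the stability threshold. We also do not cover hidden weights of variance $1/d$. At that scale, our bound on the force from nearby lattice points is no longer smaller than the drift. Does SGD avoid these points on its own?

## A Proof of Lemma 1

Let $\gamma$, $\Phi$ and $\bar\Phi$ be the standard Gaussian density, distribution function and tail. The appendices use four standard facts.

- **Hoeffding.** For $v\in\mathbb R^{d+1}$, we have $|v\cdot\tilde x|\le2K|v|$ outside a set of probability $2e^{-K^2/2}$.
- **Moderate deviations** [JSW03]. For a unit vector $v\in\mathbb R^d$ and $0\le s\le\|v\|_\infty^{-1/3}$, we have $\Pr(v\cdot x\ge s)=\bar\Phi(s)\big(1+O((1+s)^3\|v\|_\infty)\big)$.
- **Esseen** [E66]. Every real random variable $Z$ satisfies $\Pr(|Z|\le s)\le Cs\int_0^{1/s}|\mathbb Ee^{\mathrm i\theta Z}|\,d\theta$.
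- **Freedman** [F75]. A martingale with increments bounded by $B$ and total predictable variance at most $v$ stays within $K\sqrt v+K^2B$ of its start, with probability at least $1-2e^{-K^2/2}$.

The quantity $e^{-cK^2}$ is smaller than any fixed power of $1/T$ that we use. We call such terms negligible.

We argue by induction on $t$, assuming that so far $r\ge1/K$, $-1\le\tau\le\sqrt K$ and $\|w\|_\infty\le d^{-0.45}$. Put $\vartheta=d^{-0.4}$. Moderate deviations and symmetry give
$$\Pr(w\cdot x>rs)=(1+O(\vartheta))\bar\Phi(s)\qquad(-2\le s\le K). \tag{2}$$

Let $z=w\cdot x+b$. Averaging over $x_j$ gives $V_j=w_j\pi_j$ for $j\le d$, where
$$\pi_j=\Pr(z-w_jx_j+Uw_j>0)$$
and $U$ is uniform on $[-1,1]$. By (2), both $\pi$ and $\pi_j$ equal $(1+O(\vartheta))\bar\Phi(\tau)$. Integrating (2), with the sub-Gaussian tail bound for $s>K$, gives
$$V_{d+1}=(1+O(\vartheta))\,r\,\big(\gamma(\tau)-\tau\bar\Phi(\tau)\big).$$

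Therefore one step multiplies each $w_j$ by $\exp(-(1+O(\vartheta))\beta\bar\Phi(\tau))$, and increases $\tau$ by $(1+O(\vartheta))\beta\gamma(\tau)$. The initial value is $\tau_0=o(1)$. Summing over the steps,
$$\int_{\tau_0}^\tau\frac{ds}{\gamma(s)}=(1+O(\vartheta))\beta t,$$
$$\beta\sum_{s<t}\pi(\bar u(s))=(1+O(\vartheta))\int_{\tau_0}^\tau\frac{\bar\Phi(s)}{\gamma(s)}\,ds=\log(2+\tau)+O(1).$$

The first identity gives $e^{\tau^2/2}\asymp(2+\tau)(1+\beta t)$, and the second gives $r\asymp1/(2+\tau)$. This closes the induction. Since $\bar\Phi(\tau)\asymp\gamma(\tau)/(2+\tau)$, it also proves (a). All coordinates of $w$ shrink by a common factor, up to $1+O(\vartheta\log K)$. This proves (b).

For (c), write
$$V\cdot\tilde x=\pi z+(\tau r\pi+V_{d+1})+\sum_{j\le d}(\pi_j-\pi)w_jx_j .$$
The middle term is $(1+O(\vartheta))r\gamma(\tau)\asymp q_t$. By Hoeffding, the last term is $O(K\vartheta q_t)$ outside a set of the stated probability. ∎

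## B Proof of Lemma 2

Except with probability $Cm^2d\,e^{-d^{0.1}/2}$, all $u_i(0)$ lie in $\mathcal I$ and the vectors $w_i(0)$ have pairwise cosines at most $1/2$ in absolute value.

Fix a neuron and a time $t$, and use the notation of Appendix A. Probabilities over the initialization are restricted to $\mathcal I$, without renormalizing.

**No arithmetic structure.** The Jacobian of $V$ has trace $(d+1)\pi$, so
$$\det D\Psi\ge\exp\big(-(1+\beta)\beta(d+1)\pi\big).$$
By Lemma 1, the $t$-th iterate of $\Psi$ has determinant at least $(c/\sqrt{L_t})^{d+1}$ almost everywhere on $\mathcal I$. Also $|w|\le C/\sqrt{L_t}$ and $|b|\le3$. Hence the density of $w$ is at most $C^d$ times the density of $\mathcal N(0,\varsigma^2I_d)$, where $\varsigma^2=1/(dL_t)$.

For $\xi\sim\mathcal N(0,\varsigma^2)$ and any $\theta>0$, the event
$$|\cos\theta\xi|\le\varepsilon_0\quad\text{or}\quad|\sin\theta\xi|\le\varepsilon_0\min(1,\theta\varsigma)$$
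has probability at most $C\varepsilon_0$. So this event holds for $d/4$ or more coordinates of $w$ with probability at most $(2C)^d(C\varepsilon_0)^{d/4}$. This is at most $e^{-d}$ for a small constant $\varepsilon_0$.

Put $I(\theta)=\exp(-\frac14\sum_j\sin^2\theta w_j)$. For each fixed $\theta$, except with probability $e^{-d}$, we obtain
$$I(\theta)\le e^{-c\min(d,\,\theta^2/L_t)},\qquad \frac1\theta\prod_{j\in S}|\sin\theta w_j|\le e^{-cd}\quad\text{for all }|S|\ge d/2. \tag{3}$$
Both left sides are always at most $1$. By Fubini's theorem and Markov's inequality, except with probability $e^{-d^{1/4}}$,
$$\int_{d^{1/4}}^{e^K}I(\theta)\,d\theta\le e^{-d^{1/4}}. \tag{4}$$
For $\theta\le d^{1/4}$ we have $I(\theta)\le e^{-\theta^2r^2/8}$. So (4) implies $\int_0^{e^K}I=\tilde O(1)$. Let $\mathcal E$ be the event that $\bar u(0)\in\mathcal I$ and (4) holds.

**Part (a).** Put $\nu=\tau/r=O(K)$, and tilt the law of $x$ by $e^{\nu z}$. The normalizing factor satisfies
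$$\mathbb Ee^{\nu z}\le e^{\nu b+\nu^2r^2/2}=e^{-\tau^2/2}=\tilde O(q_t).$$
Under the tilted law, the characteristic function of $z$ has squared modulus
$$\prod_j\Big(1-\frac{\sin^2\theta w_j}{\cosh^2\nu w_j}\Big)\le I(\theta)^2 .$$
By Esseen's inequality, $|z|\le s$ has tilted probability $\tilde O(s)$ for $s\ge e^{-K}$. Undoing the tilt proves (a). Without the tilt, the same argument gives $\Pr(|z|\le s)=\tilde O(s)$ for all $s\ge e^{-K}$.

**Part (b).** Write $J=J_{\bar u(t)}$. The law of $\bar u(t)$ on $\mathcal E$ is invariant under permutations and sign changes of the coordinates of $w$. Sign changes give $\mathbb E[\mathbf 1_{\mathcal E}\hat J(S)\hat J(S')]=0$ for $S\ne S'$. Permutations and Parseval's identity give
$$\mathbb E[\mathbf 1_{\mathcal E}\hat J(S)^2]\le\binom d{|S|}^{-1}.$$

For $|S|\ge d/2$ we use another bound. Put $\omega=e^{-K/2}$. By the untilted small-ball estimate, $\mathbb E_x|J-\Phi(z/\omega)|=\tilde O(\omega)$. The function $\Phi(z/\omega)-\frac12$ is a constant multiple of $\int_0^\infty\sin(\theta z)e^{-\omega^2\theta^2/2}\,d\theta/\theta$. Therefore, on $\mathcal E$,
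$$|\hat J(S)|\le\tilde O(\omega)+\int_0^{e^K}\prod_{j\in S}|\sin\theta w_j|\,\frac{d\theta}\theta .$$
By (3) and $|\hat J(S)|\le1$, we get $\mathbb E[\mathbf 1_{\mathcal E}\hat J(S)^2]=\tilde O(\omega)$.

Now $G_j=\sum_S\hat f(S)\hat J(S\triangle\{j\})$ for $j\le d$, and $G_{d+1}=\sum_S\hat f(S)\hat J(S)$. Adjacent binomial coefficients differ by a factor of at most $d$. Hence
$$\mathbb E[\mathbf 1_{\mathcal E}G_j^2]\le de^{-K}+\tilde O(\omega)=\tilde O(T^{-50}).$$
Markov's inequality and a union bound over $i,j,t$ prove (b). All failure probabilities so far sum to less than $1/(2T)$.

**Part (c).** Restore the neuron indices. Put $\theta=K^2$, and define test functions
$$\psi_i=\exp\big((\nu_i/2+\mathrm i\theta)z_i\big).$$
By the bound on the normalizing factor, $\mathbb E|\psi_i|^2\le e^{-\tau_i^2/2}=\tilde O(q_t)$.

We first bound $\mathbb E[\varphi_i\psi_i]$ from below. Write it as an integral of $\Pr(z_i>s)$ over $s>0$, and apply (2). Up to an error $\tilde O(\vartheta q_t)$, it equals its Gaussian value
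$$\frac{\gamma(\tau_i)}{r_i}\int_0^\infty s\,e^{-\nu_is/2-s^2/(2r_i^2)}e^{\mathrm i\theta s}\,ds=\frac{\gamma(\tau_i)}{r_i}\Big(-\frac1{\theta^2}+O\Big(\frac K{\theta^3}\Big)\Big).$$
The last equality is three integrations by parts. Thus $|\mathbb E[\varphi_i\psi_i]|\ge cq_t/K^4$.

Now let $l\ne i$. For real vectors $A,B$ with $\|A\|_\infty\le1$,
$$|\mathbb Ee^{(A+\mathrm iB)\cdot x}|=\prod_j(\cosh^2A_j-\sin^2B_j)^{1/2}\le\exp\Big(|A|^2-\frac12\sum_j\sin^2B_j\Big). \tag{5}$$
By Lemma 1(b), the distance from $w_i$ to the line through $w_l$ is at least $r_i/2$. Also $\theta^2r_i^2\ge cK^3$ and $\nu_ib_i\le0$. So (5) gives $|\mathbb E[\psi_i\overline{\psi_l}]|\le e^{CK-cK^3}$.

Since $|z_l|\le d$, we may replace the ReLU in $\varphi_l$ by the tent function of height $d$ supported on $[0,2d]$. Its Fourier transform at $\theta'$ is at most $\min(d^2,4/\theta'^2)$ in modulus. Expand $\mathbb E[\varphi_l\psi_i]$ by Fourier inversion, and use (5) with $A=\nu_iw_i/2$ and $B=\theta w_i+\theta'w_l$.

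- For $|\theta'|\le d^{1/4}$, all $|B_j|$ are small, and (5) is at most $e^{CK-cK^3}$.
- For $d^{1/4}<|\theta'|\le e^K$, use $\sin^2B_j\ge\frac12\sin^2(\theta'w_{lj})-\theta^2w_{ij}^2$. Then (5) is at most $e^{CK^4}I_l(|\theta'|)$, and (4) applies.
- Frequencies above $e^K$ contribute $O(e^{-K})$, because $\mathbb E|\psi_i|\le1$.

Therefore $|\mathbb E[\varphi_l\psi_i]|=O(e^{-K})$.

Given a unit vector $v\in\mathbb R^m$, let $\psi=\sum_iv_ie^{\mathrm i\alpha_i}\psi_i$, with phases chosen so that each $e^{\mathrm i\alpha_i}\mathbb E[\varphi_i\psi_i]$ is positive. Then $|\mathbb E[(v\cdot\varphi)\psi]|\ge cq_t/K^4$ and $\mathbb E|\psi|^2=\tilde O(q_t)$. The Cauchy–Schwarz inequality proves (c). ∎

## C Proof of Lemma 3

### C.1 Weights near the reference

Suppose $|u_i-\bar u_i(t)|\le3\delta$ for all $i$. Write $q=q_t$ and $\kappa=\mathbb E[f\varphi]\in\mathbb R^m$.

By Hoeffding, outside a negligible set, the actual and reference preactivations differ by at most $6K\delta$. Off that set, the two gates can differ only where $|\bar u_i(t)\cdot\tilde x|\le6K\delta$. Lemma 2 then gives
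$$\Pr(J_{u_i}\ne J_{\bar u_i(t)})=\tilde O(\delta q),\quad \pi(u_i)\asymp q,\quad |G(u_i)|=\tilde O(\delta q),\quad |\kappa_i|=\tilde O(\delta^2q). \tag{6}$$
For the third bound, test $G$ against a unit vector and apply Hoeffding again. For the fourth, use
$$\kappa_i=u_i\cdot G(\bar u_i(t))+\mathbb E\big[f\,(u_i\cdot\tilde x)(J_{u_i}-J_{\bar u_i(t)})\big].$$

On this neighborhood, $V$ has norm $\tilde O(q)$ and is $\tilde O(q)$-Lipschitz, again by Hoeffding. The matrix $H$ is $O^*(q)$-Lipschitz, so $\frac12\bar H_t\preceq H\preceq2\bar H_t$.

Let $T^*$ be the first time at which one of the two bounds in Lemma 3 fails, or $\lfloor T\rfloor$ if there is no such time. All martingales below are stopped at $T^*$. We show that both bounds still hold at $T^*$.

Before $T^*$ we have $|N(x)|=O^*(\sqrt\eta)$. Let $\mathbb E_t$ denote expectation given the past, and put $\Gamma(a)=\mathbb E[f\,(a\cdot\varphi)\varphi\varphi^\top]$. Expanding (1),
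$$\begin{aligned}
\mathbb E_t\Delta a&=\tfrac\eta4(2\kappa-Ha)+O^*(\eta^{5/2}q),\\
\mathbb E_t[\Delta a\Delta a^\top]&=\tfrac{\eta^2}4(H-\Gamma(a))+O^*(\eta^3q).
\end{aligned}\tag{7}$$

### C.2 The output weights

**Claim.** Fix $t$ and a unit vector $v$. Except with negligible probability, $t\le T^*$ implies $|v\cdot a(t)|\le4K\sqrt\eta$.

*Proof.* Let $t'=\max(0,\,t-\lceil\eta^{-1.1}/q_t\rceil)$ and $B=I-\eta\bar H_t/4$. On $[t',t]$ we have $q_s\asymp q_t$, and the reference moves by $\tilde O(\eta^{0.9})\le\delta$. By (6) and (7),
$$a(s+1)=Ba(s)+\xi_s+O^*(\eta^2q_t).$$
Here the $\xi_s$ are martingale differences of size $O^*(\eta)$, with conditional covariance at most $2\eta^2\bar H_t$.

Unroll this recursion from $t'$. The initial term has norm at most $\sqrt\eta$: if $t'=0$ this is our hypothesis, and otherwise it follows from Lemma 2(c). The error terms sum to $O^*(\eta^{0.9})$. In direction $v$, the martingale has predictable variance at most
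$$2\eta^2\sum_{n\ge0}v^\top B^{2n}\bar H_tv\le8\eta .$$
Freedman's inequality finishes the proof. ∎

Applying the claim to the coordinate vectors shows that the bound on $|a|$ does not fail.

### C.3 A corrector

Fix a neuron $i$, and write $V=V(u_i)$ and $G=G(u_i)$. For $j\le d+1$, put
$$\chi_j=\mathbb E[\varphi J_{u_i}\tilde x_j],\qquad S_j=\tfrac12(e_i\chi_j^\top+\chi_je_i^\top).$$
Then $\operatorname{tr}S_j=V_j$, and (1) gives
$$\mathbb E_t\Delta u_{ij}=\tfrac{\eta\epsilon}4\big(2G_ja_i-a^\top S_ja\big)+O^*(\eta^3\epsilon q). \tag{8}$$

Define a symmetric matrix $Q_j$ and vectors $\lambda_j,\ell_j$ by
$$HQ_j+Q_jH=-S_j,$$
$$\lambda_j\cdot a=4\kappa^\top Q_ja-\eta\operatorname{tr}(Q_j\Gamma(a)),\qquad \ell_j=H^{-1}(2G_je_i+\lambda_j).$$
They depend only on the hidden weights $u=(u_1,\dots,u_m)$. They satisfy $Q_j=O^*(1)$ and $\lambda_j=O^*(\eta q)$. The corrector $Z\in\mathbb R^{d+1}$ has coordinates
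$$Z_j(u,a)=\epsilon\,(a^\top Q_ja+\ell_j\cdot a).$$

Combine (7) and (8), using $\operatorname{tr}(Q_jH)=-V_j/2$. The terms that are linear or quadratic in $a$ cancel:
$$\mathbb E_t\big[\Delta u_{ij}+Z_j(u,a+\Delta a)-Z_j(u,a)\big]=-\beta V_j+\tfrac{\eta\epsilon}2\,\ell_j\cdot\kappa+O^*(\eta\beta q). \tag{9}$$
By (6) and Lemma 2(c), the vector formed by the last two terms has norm at most
$$\beta q\,\big(\tilde O(\sqrt m\,\delta^3/\eta)+O^*(\eta)\big)=\beta q\,\tilde O(d^{-1/10}\delta). \tag{10}$$

**Size of the corrector.** The quantity $\chi_j^\top H^{-1}\chi_j$ is the squared norm of the projection of $J_{u_i}\tilde x_j$ onto the span of the features. So it is at most $\pi(u_i)$. From $Q_j=-\int_0^\infty e^{-sH}S_je^{-sH}ds$ and Cauchy–Schwarz, the nuclear norm satisfies
$$\|Q_j\|_*\le\tfrac12\big(e_i^\top H^{-1}e_i\cdot\chi_j^\top H^{-1}\chi_j\big)^{1/2}=\tilde O(1).$$
Also
$$\operatorname{tr}(Q_jHQ_j)=-\tfrac12\chi_j^\top Q_je_i\le\tfrac12\big(\pi(u_i)\operatorname{tr}(Q_jHQ_j)\big)^{1/2},$$
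so this trace is $O(q)$.

At every time $t$, apply the claim to the direction of $\bar H_t^{-1}e_i$. Apply it also to the eigenvectors of $Q_j$ and of $Q_jHQ_j$, computed at the reference weights. These directions depend only on the initialization. Moving within the neighborhood of C.1 changes $Q_j$, $H/q$ and $qH^{-1}$ by $O^*(\delta)$. Hence, for all hidden weights in that neighborhood and $a=a(t)$,
$$|a_i|+q\,|e_i^\top H^{-1}a|=\tilde O(\sqrt\eta),\qquad |Z|=\tilde O(\eta\epsilon\sqrt d),\qquad a^\top Q_jHQ_ja=\tilde O(\eta q). \tag{11}$$
We also stop the martingales if one of these applications of the claim fails, which has negligible probability.

**Freezing the corrector.** Let $u'$ be other hidden weights in the same neighborhood. Put
$$D=\max_l|u_l-u_l'|,\qquad \mu=\Pr(J_{u_i}\ne J_{u_i'})/q .$$
Up to a negligible term, $|G'-G|=\tilde O(\mu q)$. The gradient of $\kappa_l$ is $G(u_l)$, so $\kappa'-\kappa=O^*(\delta qD)$. It follows from the definitions that
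$$Q_j'-Q_j=O^*(\mu+D),\qquad \ell_j'-\ell_j=2(G_j'-G_j)H^{-1}e_i+O^*\big(\sqrt\eta(\mu+D)\big).$$
Put
$$\mathcal D=\tilde O(\mu/\sqrt\eta)+O^*(D).$$
By (7) and (11), replacing $Z(u,\cdot)$ by $Z(u',\cdot)$ in (9) adds an error of norm at most $\beta q\,\mathcal D$. Likewise,
$$|Z(u',a)-Z(u,a)|\le\eta\epsilon\,\mathcal D. \tag{12}$$

### C.4 One window

Put $\Omega=d^{11/10}$ and $\zeta=\Omega\eta\epsilon\le\eta$. Divide time into windows by setting $t_0=0$ and
$$t_{n+1}=t_n+\lceil\Omega/(\eta q_{t_n})\rceil .$$
In each window $q_t\asymp q_{t_n}$, the sum of $\beta q_t$ is $\asymp\zeta$, and the reference moves by $\tilde O(\zeta)$. Since $\sum_{t\le T}\beta q_t=\tilde O(1)$, there are $\tilde O(1/\zeta)$ windows.

For $t_n\le t<t_{n+1}$, consider the corrected increment
$$Y_t=\Delta u_i(t)+Z(u(t_n),a(t+1))-Z(u(t_n),a(t)).$$
Its $j$-th coordinate is
$$\eta\epsilon\,g\,\big(a_iJ_{u_i}\tilde x_j+2a^\top Q_j\varphi+\ell_j\cdot\varphi+\eta g\,\varphi^\top Q_j\varphi\big),$$
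where $Q_j$ and $\ell_j$ are computed at $u(t_n)$. This has size $O^*(\eta^{3/2}\epsilon)$. By (6) and (11), its conditional second moment is $\tilde O(\eta^3\epsilon^2q_t)$.

Apply Freedman's inequality to each coordinate. Except with negligible probability, the partial sums of $Y_t-\mathbb E_tY_t$ have norm
$$\tilde O(\eta\epsilon\sqrt{\Omega d})\ \text{ within each window},\qquad \tilde O(\sqrt{\eta\epsilon d})\ \text{ over the whole run}. \tag{13}$$
We assume this for all neurons. The rest of the proof is deterministic.

We first use the crude bounds $\mu=\tilde O(\delta)$ and $D=O(\delta)$, which give $\mathcal D=\tilde O(d^{-1/20})$. By (9)–(11) and (13), for $t_n\le t\le\min(t_{n+1},T^*)$,
$$u_i(t)-u_i(t_n)=-\beta(t-t_n)V(\bar u_i(t_n))+\tilde O(d^{-1/20}\zeta). \tag{14}$$
In particular, every neuron moves by $\tilde O(\zeta)$ within a window.

### C.5 Inputs pass through the kink once

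Call an input *regular* if it satisfies Lemma 1(c) for neuron $i$ at all times, and satisfies the Hoeffding bound for all displacement vectors and error vectors in (14). The other inputs have negligible probability.

Put $z_n=u_i(t_n)\cdot\tilde x$. By (14), there is $\zeta'=\tilde O(\zeta)$ with $\zeta'\ge\zeta$ such that every regular input has two properties.

- Its preactivation changes by at most $\zeta'$ during any window.
- If $|z_n|\le2\zeta'$ and $t_{n+1}\le T^*$, then $z_{n+1}\le z_n-c\zeta$.

For the second property, note that $|\bar u_i(t_n)\cdot\tilde x|\le1/d$, so Lemma 1(c) applies. The error in (14) is smaller than the drift by a factor $\tilde O(d^{-1/20})$.

Let $A_n$ be the set of regular inputs with $z_n\ge-\zeta'$. The two properties imply $A_{n+1}\subseteq A_n$. They also imply that a regular input with $|z_n|\le\zeta'$ lies in $A_n\setminus A_{n+n_0}$, where $n_0=\lceil3\zeta'/(c\zeta)\rceil=\tilde O(1)$, provided $t_{n+n_0}\le T^*$. Since $\zeta'\le\delta$, (6) gives $\Pr(A_n)\asymp q_{t_n}$.

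Let $\mu_n$ be the probability that $x$ is irregular or $|z_n|\le\zeta'$, divided by $q_{t_n}$. Throughout window $n$ we have $\mu=O(\mu_n)$. Each $\mu_n$ is $O(1)$. Except for the last $n_0$ windows, and up to a negligible term,
$$\mu_n\le C\,\frac{\Pr(A_n)-\Pr(A_{n+n_0})}{\Pr(A_n)}\le C\log\frac{\Pr(A_n)}{\Pr(A_{n+n_0})}.$$
The sum telescopes:
$$\sum_n\mu_n\le Cn_0\log(C/q_T)=\tilde O(1). \tag{15}$$

### C.6 Summing the windows

Write
$$u_i(t)=u_i(0)-\beta\sum_{s<t}V(u_i(s))+e(t),\qquad t\le T^*.$$
Summing the corrected increments splits $e(t)$ into four parts.

1. The martingale contributes $\tilde O(\sqrt{\eta\epsilon d})$, by (13).
2. The corrector at the two endpoints contributes $\tilde O(\eta\epsilon\sqrt d)$, by (11).
3. The errors (10) contribute $\tilde O(d^{-1/10}\delta)$.
4. The last part comes from freezing the corrector in each window and updating it between windows. Here we use (12) and (15), with $D=\tilde O(\zeta)$. The contribution is
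$$\sum_n\zeta\big(\tilde O(\mu_n/\sqrt\eta)+O^*(\zeta)\big)=\tilde O(\Omega\epsilon\sqrt\eta)+O^*(\eta).$$

The hypothesis on $R$ says that $\epsilon\le d^{-6/5}m^{-1/2}$. So each of the four parts is $\tilde O(d^{-1/20}\delta)$.

Finally, $v(t)=u_i(t)-e(t)$ satisfies
$$v(t+1)=\Psi(v(t))+\beta\big(V(v(t))-V(u_i(t))\big).$$
The map $\Psi$ is nonexpansive, and $V$ is $\tilde O(q_t)$-Lipschitz near the reference. Therefore, for all $t\le T^*$,
$$|u_i(t)-\bar u_i(t)|\le\Big(1+\sum_{s<t}\tilde O(\beta q_s)\Big)\max_{s\le t}|e(s)|=\tilde O(d^{-1/20}\delta)<\delta .$$
So neither bound fails at $T^*$. We used $T^{O(1)}$ events of negligible probability, which together have probability less than $1/(2T)$. ∎

## D Proof of Theorem 1

Assume the conclusions of Lemmas 2 and 3.

Item 1 is the estimate $\pi(u_i)\asymp q_t$ in (6). Item 2 follows from Lemma 1(a) and $|u_i-\bar u_i|\le\delta$, after multiplying the hidden weights by $R$.

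For item 3, write $F=v\cdot\varphi$. By (6) and Lemma 2(c),
$$|\mathbb E[yF]|=|v\cdot\kappa|\le\tilde O(\sqrt m\,\delta^2q_t)\,|v|\le\tilde O(\eta\,d^{-1/10})\,(\mathbb EF^2)^{1/2}\le\eta\,(\mathbb EF^2)^{1/2}.$$
By convexity, $\log(1+e^{-yN})\ge\log2-yN/2$. Since $|N|=O^*(\sqrt\eta)\le1$, the population loss is at least $\log2-\eta$, and $\eta=hR^2$. ∎
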